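# Recoverable Robust Two-Level Network Design with Fixed Uniform Costs: An Approximation Scheme on Trees and Polylogarithmic Hardness on General Graphs

Claude

*Autonomous unpublished manuscript*

In the recoverable robust two-level network design problem, a spanning tree is built before the primary customers are known. Each of its edges can be upgraded to the primary technology either immediately or after a scenario is revealed. Álvarez-Miranda, Ljubić, Raghavan and Toth proved that the problem is NP-hard on trees with uniform costs, using a late upgrade cost that grows with the network.

We strengthen this result for unit regular upgrade cost and a fixed late upgrade cost $\lambda$. The problem is NP-hard on stars for every rational $\lambda>1$, and it has a polynomial-time approximation scheme on trees. On general graphs with $n$ nodes and zero secondary costs, it is NP-hard to approximate within $(\log n)^{1/3-\varepsilon}$ for every $\lambda\ge1$ and $\varepsilon>0$. On these instances no ratio $o(\log n/\log\log n)$ is attainable unless NP has quasi-polynomial-time algorithms. Known universal Steiner trees yield a randomized $O(\log^7 n)$-approximation, so the right order for uniform costs is polylogarithmic.

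Key words: network design, recoverable robustness, hardness of approximation, approximation scheme

---

## 1. Introduction

A network operator often has to fix a topology before learning which customers will require a higher level of service. Links can be upgraded later, but at a higher price and without changing the topology. Álvarez-Miranda et al. (2015) modeled this situation as the Recoverable Robust Two-Level Network Design (RRTLND) problem and designed a branch-and-cut algorithm for it.

Their Theorem 1 states that the problem is NP-hard even when the graph is a tree and the upgrade costs are uniform. In their reduction, a late upgrade is about $n/2$ times as expensive as a regular one, whereas in their experiments this ratio lies between $7/6$ and $7$. The theorem also concerns exact solutions only. We therefore ask how hard the problem is, both to solve and to approximate, when the uniform costs are fixed constants.

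### 1.1 Our Contribution and Outline of the Paper

For a rational $\lambda\ge1$, call an instance *$\lambda$-uniform* if all secondary costs are $0$, all regular upgrade costs are $1$, and all late upgrade costs are $\lambda$. We prove the following.

- **Trees.** For every fixed $\lambda>1$, the problem is NP-hard on $\lambda$-uniform stars (Theorem 1). It has a polynomial-time approximation scheme (PTAS) on trees, even with non-uniform costs, if the ratio of late to regular upgrade costs is bounded by a constant (Theorem 2).
- **General graphs.** For every fixed $\lambda\ge1$ and $\varepsilon>0$, $\lambda$-uniform instances are NP-hard to approximate within $(\log n)^{1/3-\varepsilon}$. The bound rises to $\Omega(\log n/\log\log n)$ unless NP has quasi-polynomial-time algorithms (Theorem 3). This is our main result. By Theorem 2, it cannot hold on trees.
- **The role of uniformity.** Uniform instances have a randomized $O(\log^7n)$-approximation (Theorem 4). With unrestricted scenario-dependent late upgrade costs, a ratio of $n^{1-\varepsilon}$ is NP-hard to achieve (Theorem 5).

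The problem is defined and earlier work is reviewed in §1.2. Trees are treated in §2. The main result is proved in §3, and §4 contains the two complementary bounds. We conclude in §5.

### 1.2 The RRTLND Problem

**Definition** We are given a connected undirected graph $G=(V,E)$ with $|V|=n$, a root $r$, and an explicitly listed set $K$ of scenarios. Scenario $k$ has a set $P^k\ni r$ of primary nodes. Each edge $e$ has a secondary cost $b_e\ge0$, a regular upgrade cost $u_e\ge0$, and late upgrade costs $r^k_e\ge u_e$. We write $u(F)=\sum_{e\in F}u_e$, and likewise for the other costs.

A solution is a spanning tree $T$ together with a set $S\subseteq T$ of edges upgraded in the first stage. As in the integer programs of Álvarez-Miranda et al. (2015), $S$ is a *rooted subtree*: it is empty or forms a tree containing $r$. Let $T[P]$ be the edge set of the smallest subtree of $T$ containing $P$. The goal is to minimize
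$$b(T)+u(S)+\max_{k\in K} r^k\big(T[P^k]\setminus S\big). \tag{1}$$
The optimal value is denoted by $OPT$. Logarithms are to base 2.

If all secondary costs are equal, then $b(T)$ is the same for every solution. Setting them to zero leaves the part of (1) that the decision maker controls. This convention matters for our lower bounds on approximation, since a large constant term makes every solution nearly optimal.

**Literature Review** The deterministic problem goes back to Duin and Volgenant (1991) and Balakrishnan et al. (1994), and recoverable robustness to Liebchen et al. (2009). With one scenario and zero secondary costs, the RRTLND problem is the Steiner tree problem, which is NP-hard to approximate within $96/95$ (Chlebík and Chlebíková, 2008). We know of no stronger published lower bound for the RRTLND problem.

Two neighboring robust models behave differently. In the demand-robust Steiner tree problem, each scenario chooses its own routes, and a constant ratio is attainable for proportional costs (Dhamdhere et al., 2005). Theorem 3 shows that a common spanning tree rules this out. Kasperski and Zieliński (2011) prove logarithmic hardness for two-stage robust spanning trees, but they encode the hard instance in scenario-dependent edge costs, which uniform instances do not have.

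A single tree serving many terminal sets is also the subject of the universal Steiner tree problem of Jia et al. (2005), for which Busch et al. (2023) obtain a polylogarithmic guarantee. The known lower bounds there compare a fixed tree with the best Steiner tree of each terminal set. They do not say whether the best fixed tree is hard to approximate. We do borrow from Bhalgat et al. (2011) the use of high girth to keep root paths disjoint. Other borrowed ideas are credited where they are used.

## 2. The RRTLND Problem on Trees

If $G$ is a tree, then $T=E$ and only $S$ has to be chosen. We write $\mathcal P_k=T[P^k]$. The *predecessor* of an edge not incident to $r$ is the next edge on its path to $r$.

### 2.1 Complexity for Fixed Uniform Costs

For $\lambda=1$, the choice $S=\emptyset$ is optimal. Every larger value gives a hard problem.

**Theorem 1.** *For every fixed rational $\lambda>1$, the RRTLND problem is NP-hard on $\lambda$-uniform stars. It has no fully polynomial-time approximation scheme on these instances unless P = NP.*

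*Proof.* We reduce from deciding whether a graph $H=(V_H,E_H)$ on $\nu$ nodes has an independent set of size $\alpha$, where $1\le\alpha\le\nu$. Consider the following *templates* $(A,d)$:
$$(\emptyset,\ \nu-\alpha),\qquad (V_H,\ 0),\qquad (V_H\setminus\{v,w\},\ 1)\quad\text{for each }\{v,w\}\in E_H .$$
For each template, create $\lfloor\lambda\nu\rfloor+1$ scenarios. Each consists of $r$, the set $A$, and $d$ new *private* nodes. The graph $G$ is the star with center $r$ whose leaves are the nodes of $V_H$ and all private nodes. We identify each edge with its leaf. Put $\theta=\alpha+\lambda(\nu-\alpha)$, and note that $\theta\le\lambda\nu$.

Let $S$ be an independent set of size $\alpha$. Scenarios of the first two kinds need $\nu-\alpha$ late upgrades. Those of the third kind need at most $(\nu-2)-(\alpha-1)+1=\nu-\alpha$. The cost is thus $\theta$.

Conversely, let $S$ have cost at most $\theta$. Put $I=S\cap V_H$, and let $z$ be the largest number of late upgrades in a scenario. Since $|S|\le\lambda\nu$, each template has a scenario with no private node in $S$. The first two templates give $z\ge\nu-\alpha$ and $|I|+z\ge\nu$. Hence
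$$\theta\ \ge\ (|I|+z)+(\lambda-1)z\ \ge\ \nu+(\lambda-1)(\nu-\alpha)=\theta .$$
As $\lambda>1$, this forces $z=\nu-\alpha$ and $|I|=\alpha$. If $I$ contained both ends of an edge of $H$, the template of that edge would give $z\ge\nu-\alpha+1$. So $I$ is independent.

Finally, all objective values are polynomially bounded multiples of a fixed rational number. A fully polynomial-time scheme would therefore solve these instances exactly. □

### 2.2 An Approximation Scheme

**Theorem 2.** *Suppose that $G$ is a tree and $u_e\le r^k_e\le\lambda u_e$ for all $e$ and $k$. For $0<\varepsilon\le1$, a solution of cost at most $(1+2\varepsilon)OPT$ can be found deterministically in time $(2|K|)^{O(\lambda^6/\varepsilon^4)}$ times a polynomial in the input size.*

We guess a few scenarios and then round a linear program, following the pattern of the closest string algorithm of Li et al. (2002). The additional difficulty is that $S$ must remain connected.

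Define $f_k(S)=u(S)+r^k(\mathcal P_k\setminus S)$ and $f=\max_k f_k$. It suffices to approximate the minimum of $f$ over rooted subtrees. Let $S^*$ attain this minimum, and put $Q=\max_k u(\mathcal P_k)$. Then
$$Q\le f(S^*)\le f(\emptyset)\le\lambda Q .$$
We may assume $Q>0$. Let $q=\lceil\lambda^2/\varepsilon\rceil$.

**Lemma 1.** *Some union $U$ of at most $q$ of the sets $\mathcal P_k$ satisfies $f(S^*\cap U)\le f(S^*)+\varepsilon Q$.*

*Proof.* Start with $U=\emptyset$. While some $k$ has $u((S^*\cap\mathcal P_k)\setminus U)>\varepsilon Q/\lambda$, add $\mathcal P_k$ to $U$. Since $u(S^*)\le\lambda Q$, there are at most $q$ steps. At the end, replacing $S^*$ by $S^*\cap U$ raises each recovery cost by at most $\lambda\cdot\varepsilon Q/\lambda$ and does not raise the first-stage cost. □

**Lemma 2.** *Given a rooted subtree $U$ and $\eta>0$, one can partition $U$ in polynomial time into a set $C$ of at most $u(U)/\eta$ marked edges and pieces of $u$-cost at most $\eta$ each. If an edge and its predecessor are both unmarked, they lie in the same piece.*

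*Proof.* Process the edges from the leaves upwards. Let $U_e$ be the union of $\{e\}$ and the sets $U_{e'}$ of the unmarked edges $e'\in U$ whose predecessor is $e$. Mark $e$ if $u(U_e)>\eta$. The sets $U_e$ of marked edges are disjoint, which bounds $|C|$. The pieces are the sets $U_e$ of those unmarked edges whose predecessor is marked or does not exist. □

*Proof of Theorem 2.* Put $\ell=\lceil\log(2|K|)\rceil$ and $\eta=\varepsilon^2Q/(\lambda^2q\ell)$. Enumerate all unions $U$ of at most $q$ sets $\mathcal P_k$, and apply Lemma 2 to each. As $u(U)\le qQ$, we have $|C|\le4\lambda^6\ell/\varepsilon^4$. For every $C'\subseteq C$, solve
$$\begin{aligned}
\min\ \omega\quad\text{s.t.}\quad &\sum_{e\in E}u_es_e+\sum_{e\in\mathcal P_k}r^k_e(1-s_e)\le\omega &&\forall k\in K,\\
&s_{e'}\ge s_e &&\text{if } e' \text{ is the predecessor of } e,\\
&s_e=1 &&\forall e\in C',\\
&s_e=0 &&\forall e\in (C\setminus C')\cup(E\setminus U),\\
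&0\le s_e\le1 &&\forall e\in E .
\end{aligned}$$
There are $(2|K|)^{O(\lambda^6/\varepsilon^4)}$ such programs. By Lemma 1, one of them has value at most $f(S^*)+\varepsilon Q$. It remains to round an optimal solution of each feasible program to a rooted subtree $S$ with $f(S)\le\omega+\varepsilon Q$.

For each piece, draw an independent uniform threshold from $(0,1]$. Let $S$ consist of $C'$ and all unmarked edges $e\in U$ for which $s_e$ is at least the threshold of their piece. Then $\Pr[e\in S]=s_e$, so $\mathbb E f_k(S)\le\omega$.

To see that $S$ is a rooted subtree, let $e\in S$ have predecessor $e'$, so that $s_{e'}\ge s_e>0$. If either edge is marked, then $s_{e'}=1$. Otherwise both use the same threshold. In both cases $e'\in S$.

Each $f_k(S)$ is a constant plus a sum of independent terms, one per piece. The term of a piece $F$ lies in $[0,\lambda u(F)]$, and
$$\sum_F(\lambda u(F))^2\le\lambda^2\eta\, qQ=\varepsilon^2Q^2/\ell .$$
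Let $\tau=4\ell/(\varepsilon Q)$ and $\Phi=\sum_k\exp\big(\tau(f_k(S)-\omega-\varepsilon Q)\big)$. A random variable $\xi$ confined to an interval of length $l$ satisfies $\mathbb E\exp(\tau(\xi-\mathbb E\xi))\le\exp(\tau^2l^2/8)$ (Hoeffding, 1963). Therefore
$$\mathbb E\Phi\le|K|\exp(2\ell-4\ell)\le1/2 .$$

Now fix the pieces one at a time by the method of conditional expectations. Each piece has at most $n$ outcomes. Each conditional expectation of $\Phi$ is a sum over $k$ of products over pieces, with exponents of size $O(\ell(q+\lambda)/\varepsilon)$. It can thus be evaluated with error at most $1/(8n)$ within the stated time. Each step loses at most $1/(4n)$, so we end with $\Phi\le3/4$. This implies $f_k(S)\le\omega+\varepsilon Q$ for all $k$. □

**Remark.** The bound on $\lambda$ is needed, as a small change to the reduction of Álvarez-Miranda et al. (2015) shows. Take a cubic graph on $\nu$ nodes with vertex cover number $\kappa$, so that $\nu/2\le\kappa<\nu$. Build a $\nu$-uniform star whose leaves are these nodes and $2\nu$ further nodes. Use one scenario for the two ends of each edge and one for each further leaf. A solution of cost below $2\nu$ contains a vertex cover and pays $\nu$ for recovery, so $OPT=\kappa+\nu$. A PTAS would give one for vertex cover in cubic graphs, which is APX-hard (Alimonti and Kann, 2000).

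## 3. Inapproximability on General Graphs

**Theorem 3.** *Fix a rational $\lambda\ge1$, and consider $\lambda$-uniform instances of the RRTLND problem.*

**(i)** *For every $\varepsilon>0$, it is NP-hard to approximate $OPT$ within $(\log n)^{1/3-\varepsilon}$.*

**(ii)** *There is a constant $\gamma>0$ such that no polynomial-time algorithm has ratio $\gamma\log n/\log\log n$, unless every problem in NP can be solved in deterministic quasi-polynomial time.*

The proof passes through an auxiliary problem. A *coloring instance* has a set $I$ of items, a set of $m$ colors, a nonempty list of allowed colors for each item, and a family of subsets of $I$ called *groups*. A *coloring* gives each item a color from its list. Its *load* is the largest number of distinct colors in a group. This is a min-max form of the universal set cover problem of Jia et al. (2005).

In §3.2 we create a gap between load $c$ and load $cD$, where $c$ is only $O(D)$. In §3.3 we build a network in which every spanning tree pays about $D$ edges per color. Because $c$ is small, a large load is witnessed by few items, and all possible witnesses can be listed as scenarios.

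### 3.1 Label Cover

A Label Cover instance has disjoint sets $X$ and $Y$ of variables, an alphabet $\Sigma$ of size $\sigma$, and a set $\Gamma$ of $M$ constraints. A constraint $g$ has ends $x\in X$ and $y\in Y$ and a partial map $\pi_g$ from $\Sigma$ to $\Sigma$. A labeling $\psi:X\cup Y\to\Sigma$ satisfies $g$ if $\pi_g(\psi(x))=\psi(y)$. The *value* is the largest fraction of constraints satisfied by one labeling.

We use two published results.

- Moshkovitz and Raz (2010) reduce a 3SAT formula of size $N$ to an instance with $M\le N^{1+o(1)}\mathrm{poly}(1/\rho)$ and $\log\sigma\le\mathrm{poly}(1/\rho)$. Its value is $1$ if the formula is satisfiable and at most $\rho$ otherwise. Here $\rho>0$ may depend on $N$, and the running time is polynomial in the bounds on $M$ and $\sigma$.
- Dinur and Steurer (2014, Corollary 1.3) show that the $\kappa$-fold parallel repetition of an instance of value at most $\rho$ has value at most $(4\rho)^{\kappa/4}$. The repetition has $M^\kappa$ constraints and alphabet size $\sigma^\kappa$, and it preserves value $1$.

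Taking $\rho=\delta^4/4$ gives the following statement.

**Lemma 3.** *There is a constant $C_0$ such that, for $0<\delta\le1/2$ and every integer $\kappa\ge1$, a 3SAT formula of size $N$ can be transformed into a Label Cover instance with*
$$M\le(N/\delta)^{C_0\kappa},\qquad \sigma\le 2^{\kappa\delta^{-C_0}},$$
*in time polynomial in these bounds. The value is $1$ if the formula is satisfiable and at most $\delta^\kappa$ otherwise.*

We delete variables that occur in no constraint. We also assume that each $\pi_g$ is defined somewhere, since otherwise the formula is evidently unsatisfiable.

### 3.2 From Label Cover to Coloring

Fix an integer $D\ge2$. Put $t=64D$ and $c=2t$, and write $[t]=\{1,\dots,t\}$.

**Samples** For a variable $v$, let $\Gamma_v$ be the set of constraints with end $v$. Choose a prime $p$ between $\max\{M,t\}$ and $2\max\{M,t\}$. Fix a map $\phi_v:\mathbb Z_p\to\Gamma_v$ under which every constraint has at least $\lfloor p/|\Gamma_v|\rfloor$ preimages. A *sample at $v$* is a sequence $(g_1,\dots,g_t)$ with $g_s=\phi_v(\xi+s\zeta)$, where $\xi,\zeta\in\mathbb Z_p$.

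If $(\xi,\zeta)$ is uniformly random, the entries are pairwise independent. They have a common distribution $\mu_v$, which satisfies
$$\mu_v(g)\ge\frac1{2|\Gamma_v|}\qquad\forall g\in\Gamma_v. \tag{2}$$

**Colors and Items** The colors are $(1,a,j)$ and $(2,a,i)$, for $a\in\Sigma$ and $i,j\in[t]$. Thus $m=2t\sigma$. For every *triple* $(g,i,j)\in\Gamma\times[t]\times[t]$ and every $Z\subseteq\Sigma$ with $|Z|\le8D$, there is an item $(g,i,j,Z)$ with list
$$\{(1,a,j):\pi_g(a)\in Z\}\ \cup\ \{(2,a',i):a'\notin Z\}. \tag{3}$$
The second set is nonempty if $Z\ne\Sigma$, and the first is nonempty if $Z=\Sigma$.

For a single triple, (3) is a variant of the set cover gadget of Lund and Yannakakis (1994). The indices $i$ and $j$ are added so that small groups can test consistency at both ends of a constraint.

**Groups** For each $x\in X$, each $i\in[t]$ and each sample at $x$, one group contains all items $(g_s,i,j,Z)$, with $s$, $j$ and $Z$ arbitrary. For each $y\in Y$, each $j\in[t]$ and each sample at $y$, one group contains all items $(g_s,i,j,Z)$, with $s$, $i$ and $Z$ arbitrary.

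There are at most $Mt^2(\sigma+1)^{8D}$ items and at most $2Mtp^2$ groups. Each group has at most $t^2(\sigma+1)^{8D}$ items.

**Lemma 4.** *If the Label Cover instance has value $1$, some coloring has load at most $c$. If its value is less than $2^{-13}D^{-2}$, every coloring has load greater than $cD$.*

*Proof.* Let $\psi$ satisfy all constraints. If $g$ has ends $x$ and $y$, give $(g,i,j,Z)$ the color $(1,\psi(x),j)$ when $\psi(y)\in Z$, and the color $(2,\psi(y),i)$ otherwise. This respects (3). A group at $x$ has at most $t$ colors of the first type, one for each $j$. It has at most $t$ of the second type, one for each entry of the sample, because $i$ is fixed. Groups at $y$ are symmetric. The load is at most $2t=c$.

For the second claim, suppose that some coloring has load at most $cD=2tD$. We construct a good labeling in three steps.

**(a) Most triples propose a satisfying pair of labels.** Let $B(g,i,j)$ be the set of labels $a'$ such that some item of the triple $(g,i,j)$ has color $(2,a',i)$. Call the triple *small* if $|B(g,i,j)|\le8D$.

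Fix $g$ and $j$, and let $x\in X$ and $y\in Y$ be the ends of $g$. Some sample at $y$ contains $g$. Its group with index $j$ contains the color $(2,a',i)$ for all $i\in[t]$ and $a'\in B(g,i,j)$. Hence $\sum_i|B(g,i,j)|\le2tD$. It follows that at least $3/4$ of all triples are small.

For a small triple, consider its item with $Z=B(g,i,j)$. This item cannot have a color $(2,a',i)$: the list (3) would require $a'\notin Z$, while the definition of $B$ would give $a'\in Z$. So its color is some $(1,a,j)$ with $a':=\pi_g(a)\in B(g,i,j)$. We say that the triple *proposes* $a$ to $x$ and $a'$ to $y$. These labels satisfy $g$, and both $(1,a,j)$ and $(2,a',i)$ occur as colors of items of the triple. Triples that are not small propose nothing.

**(b) Few proposals are rare.** For a variable $v$ and indices $i,j$, define the weight of a label $a$ by
$$w_v^{ij}(a)=\mu_v\{g\in\Gamma_v:(g,i,j)\text{ proposes }a\text{ to }v\}.$$
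Call $a$ *rare* for $(v,i,j)$ if its weight is at most $1/t$, and *popular* otherwise. Let $R_v^{ij}$ be the total weight of the rare labels.

Take a rare label of weight $w$ and a random sample at $v$. By pairwise independence and inclusion–exclusion, some triple $(g_s,i,j)$ proposes this label to $v$ with probability at least
$$tw-\binom t2w^2\ge \frac{tw}2 .$$

Now fix $x\in X$ and $i$. Whenever $(g_s,i,j)$ proposes $a$ to $x$, the color $(1,a,j)$ occurs in the group of the sample with index $i$. Distinct pairs $(a,j)$ give distinct colors. Taking expectations yields $\frac t2\sum_jR_x^{ij}\le2tD$, that is,
$$\frac1t\sum_{j}R_x^{ij}\le\frac{4D}t=\frac1{16}.$$
By (2), the fraction of $g\in\Gamma_x$ for which $(g,i,j)$ proposes a rare label to $x$ is at most $2R_x^{ij}$. The sets $\Gamma_x$ partition $\Gamma$, so at most $1/8$ of all triples propose a rare label to their end in $X$. The same argument, with $j$ fixed and the colors $(2,a',i)$, gives the bound $1/8$ for the ends in $Y$.

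**(c) Decoding.** By (a) and (b), at least half of all triples are small and propose two popular labels. Fix $(i,j)$ for which this holds for at least half of the constraints. Each variable has fewer than $t$ popular labels for these indices. Let the variables independently choose a uniformly random popular label, or an arbitrary label if none is popular. The expected fraction of satisfied constraints is at least $1/(2t^2)=2^{-13}D^{-2}$. □

### 3.3 From Coloring to a Network

We represent each color by a node far from the root, and join each item to the colors in its list. With one copy of this construction, a spanning tree could link the colors through the items and use a single long path to the root. To prevent this, we overlap many copies along a set system of high girth. The system is obtained by a standard greedy argument in the style of Erdős and Sachs (1963).

**Lemma 5.** *Let $m\ge2$, and let $W$ be a set of $2m(2m^2)^D$ elements, called hubs. In time polynomial in $|W|$, one can construct $|W|$ subsets of $W$ of size $m$, called blocks, whose hub–block incidence graph has no cycle of length at most $2D+2$.*

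*Proof.* Add blocks one at a time, keeping each hub in at most $2m$ blocks. While there are fewer than $|W|$ blocks, more than $|W|/2=m(2m^2)^D$ hubs lie in fewer than $2m$ blocks. In the current incidence graph, at most $(1+2m(m-1))^D\le(2m^2)^D$ hubs are within distance $2D$ of a given hub. We can therefore greedily choose $m$ hubs that lie in fewer than $2m$ blocks and have pairwise distances greater than $2D$. They form the next block. Every new cycle has length greater than $2D+2$. □

**The Network** Take the blocks of Lemma 5. In each block $\beta$, fix a bijection between its $m$ hubs and the $m$ colors. The $\lambda$-uniform instance is defined as follows.

- Each hub is joined to $r$ by its own *access path*, which has $D$ edges and new interior nodes.
- For each block $\beta$ and item $\iota$, there is an *item node* $(\beta,\iota)$. It is adjacent to the hubs of $\beta$ whose colors are in the list of $\iota$.
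- For each block $\beta$, each group, and each subset $J$ of that group with $|J|\le cD$, there is a scenario with primary nodes $\{r\}\cup\{(\beta,\iota):\iota\in J\}$.

**Lemma 6.** *If some coloring has load at most $c$, then $OPT\le2\lambda cD$. If every coloring has load at least $cD$, then $OPT\ge cD^2$.*

*Proof.* Given a coloring of load at most $c$, let $T$ consist of all access paths and, for each item node, the edge to the hub of its color. This is a spanning tree. Each $T[P^k]$ consists of at most $cD$ edges at item nodes and at most $c$ access paths. With $S=\emptyset$, the cost is at most $2\lambda cD$.

For the second claim, let $(T,S)$ be any solution. Since $\lambda\ge1$, its cost is at least $\max_k|T[P^k]|$.

Suppose that $h$ item nodes have degree at least 2 in $T$. They are incident to at least $2h$ edges of $T$, and these edges form a forest on at most $h+|W|$ nodes. Thus $h\le|W|-1$. There are $|W|$ blocks, so some block $\beta$ has the property that *all its item nodes are leaves of $T$*.

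The neighbors of these leaves define a coloring. By assumption, some group contains a set $J$ of $cD$ items with distinct colors. Let $k$ be the scenario of $\beta$ and $J$. Then $T[P^k]$ contains the paths in $T$ from $cD$ distinct hubs of $\beta$ to $r$. Each of these paths ends with a complete access path, so it has at least $D$ edges. We claim that their initial segments of $D$ edges are pairwise edge-disjoint.

Suppose that the segments starting at hubs $w\ne w'$ share an edge. Then the path in $T$ between $w$ and $w'$ avoids $r$ and has at most $2D$ edges. Because it avoids $r$, it uses no edge of an access path, and hence it alternates between hubs and item nodes. Its item nodes are not leaves of $T$, so none belongs to $\beta$.

Replace each item node of this path by its block. The result is a walk of length at most $2D$ from $w$ to $w'$ in the incidence graph, and it avoids $\beta$. As both hubs lie in $\beta$, the incidence graph has a cycle of length at most $2D+2$. This contradicts Lemma 5 and proves the claim. Therefore $|T[P^k]|\ge cD\cdot D$. □

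### 3.4 Proof of Theorem 3

The network has $n=1+|W|(D+|I|)$ nodes. Each scenario selects at most $cD=128D^2$ items from a group of size $(D\sigma)^{O(D)}$. Hence
$$n\le M\,(D\sigma)^{O(D)},\qquad\text{construction time}\le M^{O(1)}(D\sigma)^{O(D^3)}. \tag{4}$$
Suppose that $\delta^\kappa<2^{-13}D^{-2}$. By Lemmas 3, 4 and 6, any approximation with ratio below $D/(2\lambda)$ then decides whether the formula is satisfiable. It remains to choose the parameters, and we may assume that $N$ is large.

**(i)** We may assume $\varepsilon<1/3$. Choose
$$D=\big\lceil(\log N)^{1/3-\varepsilon/2}\big\rceil,\qquad 1/\delta=\big\lceil(\log N)^{\varepsilon/C_0}\big\rceil,\qquad\kappa=\lceil C_0/\varepsilon\rceil .$$
Then $\delta^\kappa\le1/\log N<2^{-13}D^{-2}$. Moreover, $M=N^{O(1)}$ and $\log(D\sigma)=O((\log N)^\varepsilon)$, so
$$D^3\log(D\sigma)=O\big((\log N)^{1-\varepsilon/2}\big).$$
By (4), the reduction runs in polynomial time. In particular $\log n=O(\log N)$, and so $(\log n)^{1/3-\varepsilon}<D/(2\lambda)$.

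**(ii)** Choose $D=\lceil\log N\rceil$, $\delta=1/2$ and $\kappa=14+2\lceil\log D\rceil$. Again $\delta^\kappa<2^{-13}D^{-2}$. Now $\log\sigma=O(\log D)$ and $\log M=O(D\log D)$. By (4), the reduction takes time $2^{O(D^3\log D)}$, which is quasi-polynomial in $N$. Also $\log n=O(D\log D)$, which gives $\log n/\log\log n=O(D)$. For a sufficiently small $\gamma>0$, we obtain $\gamma\log n/\log\log n<D/(2\lambda)$. □

## 4. The Role of Uniform Costs

### 4.1 A Polylogarithmic Upper Bound

A spanning tree $T$ is a *$\rho$-universal Steiner tree* if, for every node set $P\ni r$, the cost $u(T[P])$ is at most $\rho$ times the minimum $u$-cost of a tree of $G$ connecting $P$. Busch et al. (2023) give a randomized polynomial-time algorithm that, with high probability, finds such a tree with $\rho=O(\log^7n)$. We combine it with a greedy first stage of the kind used by Gupta et al. (2016) for robust covering problems.

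**Theorem 4.** *Suppose that all secondary costs are equal and that $r_e^k=\lambda u_e>0$ for all $e$ and $k$, where $\lambda\ge1$ may be part of the input. Given a $\rho$-universal Steiner tree, one can find a solution of cost at most $2\rho\,OPT$ in polynomial time. Hence these instances have a randomized $O(\log^7n)$-approximation.*

*Proof.* Let $T$ be the given tree, and put $S_0=\emptyset$. While $\Delta_h=\max_ku(T[P^k]\setminus S_h)$ is positive, let $S_{h+1}=S_h\cup T[P^k]$ for a maximizing $k$. There are at most $|K|$ steps. We return the cheapest of the solutions $(T,S_h)$.

Let $(T^*,S^*)$ be optimal, and put $z=\max_ku(T^*[P^k]\setminus S^*)$. Let $h$ be the first index with $\Delta_h\le2\rho z$. The primary nodes of the $h$ scenarios chosen so far can be connected in $T^*$ at $u$-cost at most $u(S^*)+hz$. Therefore
$$2\rho zh\le u(S_h)\le\rho\,(u(S^*)+hz).$$
This gives $hz\le u(S^*)$, and thus $u(S_h)\le2\rho\,u(S^*)$. The recovery cost of $(T,S_h)$ is at most $2\rho\lambda z$. Since $b(T)=b(T^*)$ and $OPT=b(T^*)+u(S^*)+\lambda z$, the bound follows. □

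### 4.2 Scenario-Dependent Recovery Costs

**Theorem 5.** *For every $\varepsilon>0$, it is NP-hard to approximate the RRTLND problem within $n^{1-\varepsilon}$, even if $b_e=0$, $u_e=1$, $r^k_e\in\{1,n\}$ and $|P^k|=2$ for all $e$ and $k$.*

*Proof.* We may assume $\varepsilon<1$. Given a 3SAT formula, form a gadget with a node for each variable, a node for each clause, and two value nodes, *true* and *false*. Join both value nodes to $r$ and to every variable, and join each clause to its variables. Let $N$ be the number of gadget nodes other than $r$. Take $L=N^{\lceil2/\varepsilon\rceil}$ copies that share only $r$, so that $n=LN+1$.

Each clause node forms a scenario together with $r$. In this scenario, the following edges of its copy have late upgrade cost 1: the two edges at $r$, the edges at the clause node, and the edge from each variable of the clause to a value that satisfies the clause. All other edges have late upgrade cost $n$.

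If the formula is satisfiable, attach in each copy the value nodes to $r$, each variable to its value in a satisfying assignment, and each clause to a variable that satisfies it. With $S=\emptyset$, the cost is 3.

Conversely, a solution of cost less than $L$ has no first-stage upgrade in some copy. In that copy, the path from each clause to $r$ uses only edges of cost 1 in the scenario of the clause. It therefore passes to a variable and then to a value that satisfies the clause. Assign to each variable its parent in $T$ whenever that parent is a value node, and an arbitrary value otherwise. This assignment satisfies the formula.

So $OPT\le3$ for satisfiable formulas and $OPT\ge L$ for the others. Finally, $L/3>n^{1-\varepsilon}$ for large $N$. □

The exponent is best possible for these instances, since upgrading a whole spanning tree costs $n-1$ and $OPT\ge1$.

## 5. Conclusions and Future Work

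With fixed uniform costs, the two decisions in the RRTLND problem differ sharply in difficulty. Choosing the early upgrades on a given tree is NP-hard as soon as waiting is more expensive, but it admits a PTAS. Choosing the tree cannot be approximated within any constant unless P = NP, even when waiting carries no surcharge.

We have not determined the exact ratio for uniform costs on general graphs. Unless NP has quasi-polynomial-time algorithms it is $\Omega(\log n/\log\log n)$, while Theorem 4 gives a randomized $O(\log^7n)$. Any better construction of universal Steiner trees improves the upper bound directly. It would also be useful to know whether the lower bound extends to planar graphs, which are closer to the street networks that motivate the problem.

## References

P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

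E. Álvarez-Miranda, I. Ljubić, S. Raghavan, and P. Toth. The recoverable robust two-level network design problem. *INFORMS Journal on Computing*, 27(1):1–19, 2015.

A. Balakrishnan, T. Magnanti, and P. Mirchandani. Modeling and heuristic worst-case performance analysis of the two-level network design problem. *Management Science*, 40(7):846–867, 1994.

A. Bhalgat, D. Chakrabarty, and S. Khanna. Optimal lower bounds for universal and differentially private Steiner trees and TSPs. In *APPROX-RANDOM*, 2011. arXiv:1011.3770.

C. Busch, D. Q. Chen, A. Filtser, D. Hathcock, D. E. Hershkowitz, and R. Rajaraman. One tree to rule them all: Poly-logarithmic universal Steiner tree. In *FOCS*, 2023. arXiv:2308.01199.

M. Chlebík and J. Chlebíková. The Steiner tree problem on graphs: Inapproximability results. *Theoretical Computer Science*, 406(3):207–214, 2008.

K. Dhamdhere, V. Goyal, R. Ravi, and M. Singh. How to pay, come what may: Approximation algorithms for demand-robust covering problems. In *FOCS*, 2005.

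I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.

C. Duin and T. Volgenant. The multi-weighted Steiner tree problem. *Annals of Operations Research*, 33(6):451–469, 1991.

P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg*, 12:251–257, 1963.

A. Gupta, V. Nagarajan, and R. Ravi. Robust and MaxMin optimization under matroid and knapsack uncertainty sets. *ACM Transactions on Algorithms*, 12(1), 2016. arXiv:1012.4962.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*, 2005.

A. Kasperski and P. Zieliński. On the approximability of robust spanning tree problems. *Theoretical Computer Science*, 412:365–374, 2011. arXiv:1004.2891.

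M. Li, B. Ma, and L. Wang. On the closest string and substring problems. *Journal of the ACM*, 49(2):157–171, 2002.

C. Liebchen, M. Lübbecke, R. Möhring, and S. Stiller. The concept of recoverable robustness, linear programming recovery, and railway applications. In *Robust and Online Large-Scale Optimization*, volume 5868 of *LNCS*, pages 1–27, 2009.

C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981, 1994.

D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), Article 29, 2010.
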